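# Detail-Free Privacy-Preserving Signals: A Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strack and Yang (2024) show that one privacy-preserving signal is best for all decision-makers whose payoffs are affine in a given scalar statistic. We ask how much of this survives when the statistic has $d$ dimensions and there are $J\ge 2$ protected groups. A privacy-preserving signal is *$D$-universal* if all such decision-makers weakly prefer it to every privacy-preserving signal that has been replaced by noise with probability $1-1/D$. In the worst case over priors, the smallest attainable $D$ is bounded in $J$ if and only if $d\le 2$. For $d=2$ it lies between $2$ and $2^{14}$. For $d\ge 3$ it is at least $(1-o(1))\log J/\log\log J$. For $d\geq 5$ it equals $J$, the value attained by coupling the groups independently. Up to constant factors, the lower bounds for $d\ge3$ survive bounded leakage and menus of boundedly many signals.

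**Keywords:** Privacy-preserving signal, quantile signal, convex order, coupling, demographic parity.

**JEL classification:** C11, D63, D83.

## 1 Introduction

An agency that scores individuals usually serves many clients and knows little about their objectives. Without a privacy constraint, this ignorance is harmless, because the agency can report everything. If the report must be independent of protected characteristics, the agency has to choose what to leave out, and its clients may disagree about that choice.

Take a credit bureau. If a loan is either repaid or not, lenders care only about the default probability. Theorem 3 of Strack and Yang (2024) then implies that all lenders agree on the best report, which is the applicant's quantile within her own group. The bureau can follow a *detail-free* procedure. Now suppose that a loan can also be prepaid, or repaid late. Different lenders then rank applicants differently. Can one report still be nearly best for all of them?

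We measure "nearly" by a handicap. The *$D$-dilution* of a signal transmits it with probability $1/D$ and otherwise transmits indistinguishable noise. We look for one privacy-preserving signal that is at least as good as the $D$-dilution of every other, in every decision problem whose payoff is affine in a given $d$-dimensional statistic. Theorem 1 gives the following values for the smallest such $D$, in the worst case over priors with at most $J\geq2$ groups.

| Dimension of the statistic | Smallest handicap |
|---|---|
| $d=1$ | $1$ (Strack and Yang) |
| $d=2$ | between $2$ and $2^{14}$, for every $J$ |
| $d=3,4$ | between $(1-o(1))\log J/\log\log J$ and $J$ |
| $d\ge5$ | exactly $J$ |

Thus the quantile theorem extends, up to a constant, by exactly one dimension. The value $J$ is attained by a signal that makes no attempt to align the groups. So in five dimensions, no way of aligning them improves the worst-case guarantee.

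The lower bounds come from a labor market with rare specialists and quadratic mismatch costs, where each employer only decides whether to hire. Theorem 2 shows that they are robust. They lose at most a constant factor if the agency may offer a fixed number of different reports, each of which may raise the probability of a group by a fixed factor.

The planar bound has the longest proof. It rests on an inequality of independent interest (Proposition 2): two families of centered random vectors in the plane can be coupled all at once so as to retain a fixed share of the sum of their pairwise maximal covariances.

**Related Literature** The closest work is Strack and Yang (2024), whose result numbers we take from the February 2024 version. He, Sandomirskiy and Tamuz (2023) construct a dominant private signal for a binary state and show by example that none need exist for three states. Ercan (2026) classifies when a Blackwell-greatest private signal exists. These results concern exact dominance and leave open the size of the loss when it fails. Zhang (2026) determines the fraction of the value of information that one release can guarantee under local differential privacy. Remark 2 explains why that measure degenerates under our constraint.

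The one-dimensional theorem reflects the classical fact that comonotone sums are largest in the convex order. Carlier, Dana and Galichon (2012) and Ekeland, Galichon and Henry (2012) develop multivariate notions of comonotonicity, and we use the maximal covariance functional from that literature. Dilution is the truth-or-noise technology of Lewis and Sappington (1994).

Our proofs borrow three further ideas. The last step of the planar argument is the correlated sampling of Broder (1997) and Kleinberg and Tardos (2002). The five-dimensional example uses a digit-reversal arrangement of rectangles, as in Pach and Tardos (2013). The obstruction in both lower bounds, that a few sets cannot fill a large part of many half-spaces, resembles the one studied by Mustafa and Ray (2017).

## 2 Model

**States and Signals** An *environment* consists of:

- a prior on a standard Borel state space $\Omega$;
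- a protected characteristic $\theta:\Omega\to\{1,\dots,J\}$, with $\pi_j:=\mathbb P[\theta=j]>0$;
- an integrable statistic $\phi:\Omega\to\mathbb R^d$, with mean $m$.

A signal $s$ is a function of the state and an independent randomization device. It is *privacy-preserving* if it is independent of $\theta$. We write $M_s:=\mathbb E[\phi\mid s]$.

**Decision Problems** A decision-maker has finitely many actions and payoff $u(\omega,a)=z_a\cdot\phi(\omega)+\beta_a$. Her payoff from $s$ is $\mathbb E f(M_s)$, where
$$f(y):=\max_a\,(z_a\cdot y+\beta_a).$$
We identify the decision problem with $f$. We write $Y\le_{cx}Y'$ if $\mathbb Ef(Y)\le \mathbb Ef(Y')$ for every such $f$. By monotone convergence, this is the usual convex order.

**Universal Signals** For $D\ge1$, the *$D$-dilution* of $s$ reports $s$ with probability $1/D$. Otherwise it reports an independent draw from the distribution of $s$. The receiver is not told which case occurred, so her posterior mean is distributed as $m+(M_s-m)/D$.

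**Definition 1 (Universal Signal).** A privacy-preserving signal $s^\star$ is *$D$-universal* if, for every privacy-preserving signal $s$,
$$m+\frac{M_s-m}{D}\ \le_{cx}\ M_{s^\star}.$$
Let $D^\star(d,J)$ be the infimum of those $D\geq 1$ for which every environment with a $d$-dimensional statistic and at most $J$ groups has a $D$-universal signal.

The function $D^\star$ is nondecreasing in both arguments.

**Remark 1 (Majorization).** Let $F$ be the distribution of posterior means of a $D$-universal signal. Every mean-preserving contraction of $F$ is feasible, by garbling. Every feasible distribution is a mean-preserving contraction of $F$ stretched by the factor $D$ about its mean. So $D^\star$ measures how accurately one majorization constraint can describe the privacy constraint.

**Remark 2 (Fractions of the Value of Information).** One could instead ask that $s^\star$ deliver a fraction $1/D$ of the largest feasible gain $\mathbb Ef(M_s)-f(m)$ in every problem. By convexity this implies $D$-universality, so our lower bounds apply to it too. However, no positive fraction can be guaranteed even when $d=J=2$ (Example A.1).

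## 3 Characterization of the Critical Dimension

Let $\mu_j$ be the distribution of $\pi_j(\phi-\mathbb E[\phi\mid\theta=j])$ given $\theta=j$. A *coupling* is a random vector $(X_1,\dots,X_J)$ with $X_j\sim\mu_j$ for each $j$. The following lemma is a form of Strack and Yang's correspondence between signals and couplings. Omitted proofs are in the Appendix.

**Lemma 1.** *For every coupling there is a privacy-preserving $s$ such that $M_s-m$ is distributed as $\sum_jX_j$. For every privacy-preserving $s$ there is a coupling such that $M_s-m\le_{cx}\sum_jX_j$.*

The independent coupling gives a benchmark.

**Proposition 1.** *Every environment with $J$ groups has a $J$-universal signal.*

*Proof.* Let $(X_j)$ be any coupling and $(X_j')$ the independent one. Two applications of Jensen's inequality give
$$\mathbb Ef\Big(m+\frac1J\sum_jX_j\Big)\le\frac1J\sum_j\mathbb Ef(m+X_j)\le \mathbb Ef\Big(m+\sum_jX'_j\Big).$$
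Now apply Lemma 1. ∎

**Example 1 (Two Groups in the Plane).** Two groups are equally likely. The statistic is $\pm(1,0)$ in the first and $\pm(0,1)$ in the second, with equally likely signs. Consider the problems $f_\pm(y)=|y_1\pm y_2|$. Under every coupling, $f_++f_-=1$ at $X_1+X_2$. So any privacy-preserving signal gives one of the two decision-makers at most $1/2$. Each obtains $1$ from a signal tailored to her, and $1/D$ from its dilution. Hence $D^\star(2,2)\ge2$.

Our main result is the following.

**Theorem 1 (The Critical Dimension).** *Let $J\ge2$.*

*(i) $2\le D^\star(2,J)\le 2^{14}$.*

*(ii) For $d\ge3$, $D^\star(d,J)\ge(1-o(1))\log J/\log\log J$ as $J\to\infty$.*

*(iii) For $d\ge5$, $D^\star(d,J)=J$.*

*In particular, $\sup_JD^\star(d,J)$ is finite if and only if $d\le2$.*

### 3.1 Two Dimensions

For centered random vectors $X$ and $Z$, let $\operatorname{MC}(X,Z)$ be the supremum of $\mathbb E[X\cdot Z]$ over all joint distributions with the same marginals.

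**Proposition 2 (Simultaneous Alignment).** *Let $X_1,\dots,X_J$ and $Z_1,\dots,Z_N$ be centered, integrable random vectors in $\mathbb R^2$, with each $Z_i$ taking finitely many values. There is a joint distribution with these $J+N$ marginals under which*
$$\sum_{i,j}\mathbb E[X_j\cdot Z_i]\ \ge\ 2^{-14}\sum_{i,j}\operatorname{MC}(X_j,Z_i).$$

Think of $Z_i$ as the slope of the action that decision-maker $i$ takes under her preferred signal. The right side aligns every group with every decision-maker separately. The left side uses one coupling for all of them. A separation argument turns this bound on the sum of payoffs into a bound on each payoff.

On the line, one proves such an inequality by sorting each distribution and matching equal ranks. In the plane, we replace ranks by layers, peeled from the outside of each distribution. Each layer nearly dominates what remains, yet in any given direction one of its points carries a fixed share of its value. We then match points in layers of equal rank.

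### 3.2 Three or More Dimensions

We prove the lower bounds against an agency with more freedom. Call a signal *$C$-leaky* if $\mathbb P[\theta=j\mid s]\le C\pi_j$ almost surely for every $j$. Privacy-preserving signals are the case $C=1$.

Call a menu of signals *$D$-adequate* if, for every two-action problem and every privacy-preserving $s$, some signal on the menu pays at least as much as the $D$-dilution of $s$.

**Theorem 2 (Leakage and Menus).** *Fix $C,D\ge1$ and integers $r\ge1$ and $J\ge2$. Suppose that every finite environment with a $d$-dimensional statistic and at most $J$ groups has a $D$-adequate menu of $r$ signals, each $C$-leaky.*

*(i) If $d\ge3$, then $1/D\le 2C/b+r/L$ for all integers $b\ge2$ and $L\ge1$ with $b^L\le J$.*

*(ii) If $d\ge5$, then $D\ge J/C$.*

**A Market for Specialists** There are $J$ equally likely groups and a finite set $V$ of specialties, each found in exactly one group. Within a group, each of its specialties has probability $p$, and all other applicants are ordinary. The statistic equals $v_x\in\mathbb R^d$ for specialty $x$ and equals $0$ for ordinary applicants.

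Employers are indexed by a family $\mathcal H$ of nonempty subsets of $V$. Employer $H$ earns $Jz_H\cdot\phi-\kappa|H|$ from hiring and $0$ otherwise, where $\kappa>0$. For some $\varepsilon\in(0,1)$ we require:

- **(M1)** Each $H$ contains at most one specialty of each group, and each specialty lies in exactly $L$ members of $\mathcal H$.
- **(M2)** $z_H\cdot v_x\in[1-\varepsilon,1]$ if $x\in H$, and $z_H\cdot v_x\le-1$ if $x\notin H$.
- **(M3)** $2C|H\cap H'|\le\kappa(|H|+|H'|)$ for distinct $H,H'\in\mathcal H$.

**Lemma 2.** *Assume (M1)–(M3), and let $p$ be sufficiently small. If the market has a $D$-adequate menu of $r$ signals, each $C$-leaky, then*
$$\frac{1-\varepsilon}{D}\le\kappa+\varepsilon+\frac rL .$$

The idea is that a nearly private report cannot single out one specialty. To persuade an employer, it must pool many specialties that she wants. Such a pool persuades no other employer, although each specialist is wanted by $L$ of them.

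It remains to build these markets in low dimension. Let $V=\{0,\dots,b-1\}^L$ with $b\ge2$, and let $\eta=\varepsilon/(8b^2)$. For $0\le k\le L-1$, define locations and mismatch costs by
$$t(x):=\sum_{i=1}^Lx_i\eta^i,\qquad Q_k(x,y):=\frac{(t(x)-t(y))^2}{\eta^{2k+1}}.$$
If $x$ and $y$ share their first $k$ digits, then $|t(x)-t(y)|\le2b\eta^{k+1}$. If they first differ at a position $i\le k$, then $|t(x)-t(y)|\ge\eta^i-2b\eta^{i+1}\ge\eta^k/2$. Therefore
$$Q_k(x,y)\le\varepsilon/2\ \text{ in the first case},\qquad Q_k(x,y)\ge2\ \text{ in the second}.\tag{1}$$

**Example 2 (Specialties on a Line).** There are $b^L$ groups, with one specialty each, and
$$v_x=(1,\ t(x),\ t(x)^2)\in\mathbb R^3 .$$
For each prefix of length $k\in\{0,\dots,L-1\}$, let $H$ be the set of strings with that prefix. Fix $y\in H$ and choose $z_H$ so that $z_H\cdot v_x=1-Q_k(x,y)$. This is possible because the right side is quadratic in $t(x)$.

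Condition (M1) is clear, and (M2) follows from (1). Two distinct sets are either disjoint, or nested with sizes differing by a factor of at least $b$. So (M3) holds with $\kappa=2C/b$.

**Example 3 (Specialties in a Plane).** Take $b=J$, and assign $x$ to a group according to its digit sum modulo $J$. Write $\bar x$ for the string $x$ read backwards, and let
$$v_x=(1,\ t(x),\ t(x)^2,\ t(\bar x),\ t(\bar x)^2)\in\mathbb R^5 .$$
Each $H$ consists of the $J$ strings that agree with some string $y$ outside some position $i$. Choose $z_H$ so that
$$z_H\cdot v_x=1-Q_{i-1}(x,y)-Q_{L-i}(\bar x,\bar y).$$

Each $H$ meets each group once, and each string lies in $L$ such sets, so (M1) holds. A string belongs to $H$ exactly when it shares the first $i-1$ and the last $L-i$ digits of $y$. Thus (1) gives (M2). Distinct sets share at most one string, so (M3) holds with $\kappa=C/J$.

In Example 2, raising $L$ requires more groups. In Example 3, $L$ can grow while $J$ stays fixed. This is why five dimensions give the exact value $J$.

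## 4 Economic Applications

**Imperfectly Informative Covariates** Consider the scoring problem in §5.1 of Strack and Yang (2024). Payoffs depend on the action and on an outcome $\gamma\in\{1,\dots,k\}$. The agency observes covariates, including $\theta$. The relevant statistic is the conditional distribution of $\gamma$ given the covariates, which has dimension $k-1$.

Conversely, an invertible affine map carries any finitely valued statistic in $\mathbb R^{k-1}$ into the simplex, and such maps preserve universality. Our examples are finitely valued, so we obtain the following.

**Corollary 1.** *In the worst case over joint distributions of covariates and outcomes with at most $J\geq 2$ groups, the smallest handicap is at most $2^{14}$ with three outcomes, unbounded in $J$ with four or more outcomes, and exactly $J$ with six or more outcomes.*

**Perfectly Informative Covariates** The dependence on $J$ disappears if the covariates reveal the outcome, so that $\phi$ is the basis vector $e_\gamma$. In that case a small change to Strack and Yang's procedure suffices. Define the *random-pair signal* as follows.

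1. Draw a pair of outcomes uniformly at random and announce it.
2. If the applicant's outcome is in the pair, report her quantile among the members of her group whose outcome is in the pair, breaking ties uniformly.
3. Otherwise, report an independent uniform number in $[0,1]$.

**Proposition 3.** *If the covariates reveal an outcome with $k\ge2$ possible values, the random-pair signal is $\binom k2$-universal, for every prior and every $J$.*

## 5 Conclusion

One privacy-preserving signal can always serve all decision-makers with affine payoffs, up to a handicap independent of the number of groups, exactly when the statistic has at most two dimensions. From five dimensions on, the independent coupling is optimal in the worst case.

We have not determined the growth rate for $d=3$ or $d=4$. The constant $2^{14}$ is not optimized, and the proof does not give a closed form for the planar signal. The lower bounds for $d\ge3$ use rare types and employers with very different tolerances for mismatch. Better guarantees may hold when either feature is excluded.

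## Appendix

### Couplings and Lower Bounds

**Proof of Lemma 1.** If $s$ is independent of $\theta$, then
$$M_s-m=\sum_j\pi_j\big(\mathbb E[\phi\mid s,\theta=j]-\mathbb E[\phi\mid\theta=j]\big).\tag{A.1}$$

Given a coupling, define $s=(s_1,\dots,s_J)$ as follows. When $\theta=j$, set $s_j=\pi_j(\phi-\mathbb E[\phi\mid\theta=j])$, and draw the other coordinates from their conditional distribution under the coupling. In every group, $s$ has the distribution of the coupling. So $s$ is privacy-preserving, and (A.1) equals $\sum_js_j$.

Conversely, let $s$ be privacy-preserving. Given $s$, draw each $X_j$ independently from the distribution of $\pi_j(\phi-\mathbb E[\phi\mid\theta=j])$ conditional on $s$ and $\theta=j$. Since $s$ is independent of $\theta$, we have $X_j\sim\mu_j$. By (A.1), $\mathbb E[\sum_jX_j\mid s]=M_s-m$. Jensen's inequality completes the proof. ∎

**Proof of Lemma 2.** Since $m=(p/J)\sum_xv_x$, we can take $p$ so small that $|Jz_H\cdot m|\le\varepsilon$ for all $H$ and $p(|V|+1)\le1$.

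*Payoffs from the menu.* Let $s$ be $C$-leaky. Set $\rho_x:=J\,\mathbb P[\text{specialty }x\mid s]$ and $\rho(B):=\sum_{x\in B}\rho_x$. Then $\rho_x\le C$ and $\mathbb E\rho(V)=p|V|$. By (M2),
$$Jz_H\cdot M_s\le\rho(H)-\rho(V\setminus H).$$
Adding this for distinct $H$ and $H'$ and using (M3) gives
$$Jz_H\cdot M_s+Jz_{H'}\cdot M_s\le2\rho(H\cap H')\le\kappa(|H|+|H'|).$$
So after any realization, at most one employer gains strictly from hiring, and her gain is at most $\rho(V)$. The employers' expected payoffs from $s$ therefore sum to at most $p|V|$. If each employer picks her favorite among $r$ such signals, the sum is at most $rp|V|$.

*Payoffs from tailored signals.* Fix $H$. In a group that meets $H$, recommend exactly the applicants whose specialty is in $H$. In every other group, recommend ordinary applicants at random, so that a fraction $p$ of the group is recommended. By (M1), this binary signal is privacy-preserving.

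After a recommendation, $Jz_H\cdot M_s=\sum_{x\in H}z_H\cdot v_x\ge(1-\varepsilon)|H|$. By following the diluted recommendation, employer $H$ earns at least
$$p\Big(\frac{(1-\varepsilon)|H|}{D}-\varepsilon-\kappa|H|\Big)\ge p|H|\Big(\frac{1-\varepsilon}D-\varepsilon-\kappa\Big).$$
Sum over $H$, use $\sum_H|H|=L|V|$, and compare with $rp|V|$. ∎

**Proof of Theorem 2.** For (i), apply Lemma 2 to Example 2, which has $b^L\le J$ groups, and let $\varepsilon\to0$. For (ii), apply it to Example 3, and let $\varepsilon\to0$ and $L\to\infty$. In higher dimensions, append zero coordinates to the statistic. ∎

### The Planar Inequality

A *hinge* is a function $g(t)=w(t-\xi)^+$ with $w>0$. We call $\xi$ its *kink*. Families below may contain repetitions.

**Lemma A.1.** *Let $\mathcal G$ be a finite nonempty family of hinges, and let $t_0$ exceed all their kinks. There is a nonempty subfamily $\mathcal L$ such that, for every $t\le t_0$:*

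*(a) $\max_{g\in\mathcal G}g(t)\le2\sum_{g\in\mathcal L}g(t)$;*

*(b) $\sum_{g\in\mathcal L'}g(t)\le4\max_{g\in\mathcal L'}g(t)$ for every nonempty $\mathcal L'\subseteq\mathcal L$.*

*Proof.* We run a variant of Newton's method on the convex function $G=\max_{g\in\mathcal G}g$. Suppose $G(t_{k-1})>0$. Call a hinge *eligible at step $k$* if $g(t_{k-1})\ge G(t_{k-1})/2$. Let $g_k$ be an eligible hinge with the smallest kink, and let $t_k<t_{k-1}$ be that kink. The process stops at some $K$ with $G(t_K)=0$. Put $\mathcal L=\{g_1,\dots,g_K\}$ and $g_{K+1}=0$.

(a) On $[t_k,t_{k-1}]$, the function $2(g_k+g_{k+1})$ is affine and is at least $G$ at both endpoints. By convexity it is at least $G$ on the whole interval. For $t\le t_K$ we have $G(t)=0$.

(b) We use the following fact. If the kink of $g$ is at most the kink of $h$, then $g/h$ is nonincreasing on the set where $h>0$.

Let $h_k\in\mathcal G$ attain $G(t_{k-1})$. Its kink lies in $[t_k,t_{k-1})$. The fact gives $g_k\le h_k$ on $[t_{k-1},\infty)$.

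For $k<K$, the kink of $h_{k+1}$ is below $t_k$, so $h_{k+1}$ was not eligible at step $k$. Hence
$$h_{k+1}(t_{k-1})<h_k(t_{k-1})/2\le g_k(t_{k-1}).$$
By the fact, $h_{k+1}\le h_k/2$ and $h_{k+1}\le g_k$ on $[t_{k-1},\infty)$. These half-lines grow with $k$, so
$$\sum_{l>k}g_l\le\sum_{l>k}h_l\le2h_{k+1}\le2g_k\quad\text{on }[t_{k-1},\infty).$$

If at most one member of $\mathcal L'$ is positive at $t$, claim (b) is trivial. Otherwise, let $k'<k$ be the two smallest indices of such members. Then $t>t_{k'}\ge t_{k-1}$. The sum over $\mathcal L'$ is therefore at most $g_{k'}(t)+3g_k(t)$. ∎

**Lemma A.2.** *Let $\mathcal X$ and $\mathcal Z$ be finite sets. Give each $x\in\mathcal X$ a position $\xi_x$ and a weight $w_x>0$. Give each $z\in\mathcal Z$ a position $\tau_z$ and a weight $u_z>0$. For $A\subseteq\mathcal X$ and $B\subseteq\mathcal Z$, let*
$$P(A,B):=\sum_{x\in A,\,z\in B}w_xu_z(\tau_z-\xi_x)^+ .$$
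*There is a collection of blocks $(A,B)$, no two sharing an element, such that $\xi_x<\tau_z$ whenever $x$ and $z$ are in the same block, and $\sum_{(A,B)}P(A,B)\ge P(\mathcal X,\mathcal Z)/32$.*

*Proof.* We may assume $P(\mathcal X,\mathcal Z)>0$. Let $W(t)=\sum_{\xi_x\le t}w_x$ and $U(t)=\sum_{\tau_z\ge t}u_z$. Then
$$P(\mathcal X,\mathcal Z)=\int_{\mathbb R} W(t)U(t)\,dt .$$

Let $a_0=-\infty$ and $a_1=\min_x\xi_x$. Given a finite $a_k$, let $a_{k+1}$ be the smallest $t$ with $W(t)\ge2W(a_k)$. If there is none, set $a_{k+1}=+\infty$ and stop. For each finite $a_k$, put
$$A_k=\{x:a_{k-1}<\xi_x\le a_k\},\qquad I_k=(a_k,a_{k+1}).$$
The total weight $w(A_k)$ is at least $W(a_k)/2$, so $W\le4w(A_k)$ on $I_k$. The positions in $A_k$ lie to the left of $I_k$. The intervals $I_k$ are disjoint and cover $\{W>0\}$ except for finitely many points.

The mirror-image construction gives disjoint sets $B_l\subseteq\mathcal Z$ and disjoint open intervals $I'_l$. The positions in $B_l$ lie to the right of $I_l'$, and $U\le4u(B_l)$ on $I'_l$. The intervals $I'_l$ cover $\{U>0\}$ except for finitely many points.

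Join $A_k$ to $B_l$ by an edge if $I_k\cap I'_l\neq\varnothing$. For such an edge, $\tau_z-\xi_x\ge|I_k\cap I'_l|>0$ for all $x\in A_k$ and $z\in B_l$. Consequently,
$$P(\mathcal X,\mathcal Z)\le16\sum_{\text{edges}}w(A_k)\,u(B_l)\,|I_k\cap I_l'|\le16\sum_{\text{edges}}P(A_k,B_l).$$

This graph is a forest. Indeed, on a cycle, take the interval with the smallest right endpoint. Its two neighbors both contain the points just to the left of that endpoint. But these neighbors belong to the same family, so they are disjoint, a contradiction.

Root each tree, and color each edge by the parity of the depth of its endpoint nearer the root. Each color class is a union of vertex-disjoint stars, and one class carries at least half of the last sum. For each star in that class, form a block from the union of its sets $A_k$ and the union of its sets $B_l$. Every pair $(A_k,B_l)$ within a star is an edge, so these blocks have the required properties. ∎

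**Proof of Proposition 2.** Let $S=\sum_{i,j}\operatorname{MC}(X_j,Z_i)$. In Steps 1–4, assume that each variable is uniform on a list of $n$ vectors with sum zero. Entries of the lists are treated as distinct objects, even when they are equal as vectors.

*Step 1: Reduction to hinges.* By Birkhoff's theorem, $n\operatorname{MC}(X_j,Z_i)$ is the sum of $x\cdot z$ over some perfect matching between the two lists. Fix such a matching for each $(i,j)$.

Rotate the plane so that no nonzero entry lies on an axis. Write the nonzero entries as
$$x=\sigma_x w_x(1,\xi_x),\qquad z=\sigma_z u_z(\tau_z,-1),$$
with signs $\sigma_x,\sigma_z$ and weights $w_x,u_z>0$. For one of the four sign pairs $(\sigma,\sigma')$, the matched pairs with these signs satisfy $\sum(x\cdot z)^+\ge nS/4$.

Retain only the entries with $\sigma_x=\sigma$ and $\sigma_z=\sigma'$. If $\sigma\sigma'=-1$, negate all the numbers $\xi_x$ and $\tau_z$. For retained entries we now have
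$$x\cdot z=w_xu_z(\tau_z-\xi_x).$$
Associate with $x$ the hinge $g_x(t)=w_x(t-\xi_x)^+$, and with $z$ the hinge $g_z(t)=u_z(t+\tau_z)^+$. Then
$$(x\cdot z)^+=u_z\,g_x(\tau_z)=w_x\,g_z(-\xi_x).$$
Fix $t_0$ larger than all $|\xi_x|$ and $|\tau_z|$.

*Step 2: Layers.* Apply Lemma A.1 to the retained entries of the list of $X_j$. Remove the selected entries and repeat. This partitions the retained entries into layers $\mathcal X_j^1,\mathcal X_j^2,\dots$. Define layers $\mathcal Z_i^q$ in the same way, and let
$$P_q:=P\Big(\bigcup_j\mathcal X_j^q,\ \bigcup_i\mathcal Z_i^q\Big).$$

Consider a retained pair $(x,z)$ in the matching for $(i,j)$. Suppose $z\in\mathcal Z_i^q$ and $x$ lies in layer $q$ or later. By Lemma A.1(a),
$$(x\cdot z)^+\le2\sum_{x'\in\mathcal X_j^q}(x'\cdot z)^+ .$$
Each $z$ is matched only once for each $j$, so all such pairs contribute at most $2\sum_qP_q$. The pairs in which $x$ lies in an earlier layer than $z$ are bounded symmetrically. Hence $\sum_qP_q\ge nS/16$.

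*Step 3: Teams.* Apply Lemma A.2 for each $q$. This gives disjoint blocks of total value at least $nS/2^9$.

In a block $(A,B)$, the contribution of $x\in A$ is
$$\sum_{z\in B}x\cdot z=u(B)\,g_x(\bar\tau),$$
where $\bar\tau\le t_0$ is the $u$-weighted mean position of $B$. The entries of $A$ from any one list lie in a single layer. From each list, keep only the entry of $A$ with the largest contribution. By Lemma A.1(b), this preserves at least a quarter of the block's value. With the reduced $A$ fixed, do the same for $B$.

Call the reduced blocks *teams*. Make every other entry of every original list a team by itself. The teams partition the entries, and each contains at most one entry from each list. Every product $x\cdot z$ within a team is positive, and these products sum to at least $nS/2^{13}$.

*Step 4: The coupling.* Order the teams uniformly at random. Let each variable take its entry in the first team that meets its list. Each list meets exactly $n$ teams, so the marginals are correct.

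Fix $(i,j)$. Let $T$ be the first team that meets the list of $X_j$ or the list of $Z_i$. It is uniform on a set of at most $2n$ teams.

- If $T$ meets both lists, then $X_j\cdot Z_i$ is the corresponding positive product.
- If $T$ meets only one list, it determines that variable. The other variable is still uniform on its list, so the conditional expectation of $X_j\cdot Z_i$ is zero.

Thus $\mathbb E[X_j\cdot Z_i]$ is at least $1/(2n)$ times the sum of the within-team products for these two lists. Summing over $(i,j)$ gives at least $S/2^{14}$.

*Step 5: General distributions.* Choose variables $X_j^n$ and $Z_i^n$, uniform on zero-sum lists of length $n$, that converge to $X_j$ and $Z_i$ in the 1-Wasserstein distance, with the $Z_i^n$ uniformly bounded. Recentered empirical distributions of independent samples have these properties almost surely.

Any coupling of $X_j$ and $Z_i$ can be glued to optimal couplings with their approximations. This shows that $\liminf_n\operatorname{MC}(X_j^n,Z_i^n)\ge\operatorname{MC}(X_j,Z_i)$. The joint distributions from Step 4 are tight, and the products $X_j^n\cdot Z_i^n$ are uniformly integrable. Any weak limit point therefore has the required marginals and satisfies the inequality. ∎

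### Remaining Proofs

**Proof of Theorem 1.** (i) The lower bound is Example 1. For the upper bound, let $D=2^{14}$ and translate $\phi$ so that $m=0$.

The set $\Gamma$ of couplings is convex and weakly compact. Write $Y=\sum_jX_j$. For each decision problem $f$, the map $\lambda\mapsto\mathbb E_\lambda f(Y)$ is affine on $\Gamma$. It is continuous because $f$ is Lipschitz and the marginals are fixed and integrable. Let
$$v(f):=\max_{\lambda\in\Gamma}\mathbb E_\lambda f(Y/D).$$
By Lemma 1, it suffices to find one $\lambda$ with $\mathbb E_\lambda f(Y)\ge v(f)$ for all $f$.

Suppose there is none. By compactness, this already fails for finitely many problems $f_1,\dots,f_N$. Their payoff vectors form a compact convex subset of $\mathbb R^N$ that misses the closed orthant above $(v(f_i))_i$. Strict separation gives nonnegative weights, which we absorb into the $f_i$, such that
$$\sum_i\mathbb E_\lambda f_i(Y)<\sum_iv(f_i)\quad\text{for all }\lambda\in\Gamma.\tag{A.2}$$

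After deleting redundant actions, distinct actions in each problem have distinct slopes. Let $a_i$ be an optimal action for $f_i$ at $Y/D$, under a coupling that attains $v(f_i)$. Put $Z_i=z_{a_i}-\mathbb Ez_{a_i}$, so that $Z_i$ determines $a_i$. Since $\mathbb EY=0$,
$$v(f_i)\le\mathbb E\beta_{a_i}+\frac1D\sum_j\operatorname{MC}(X_j,Z_i).$$

Now take the joint distribution given by Proposition 2. Under it, using the action determined by $Z_i$ shows that
$$\mathbb Ef_i(Y)\ge\mathbb E\beta_{a_i}+\sum_j\mathbb E[X_j\cdot Z_i].$$
Summing over $i$ gives $\sum_i\mathbb Ef_i(Y)\ge\sum_iv(f_i)$, which contradicts (A.2).

(ii) A $D$-universal signal forms a $D$-adequate menu with $C=r=1$. Apply Theorem 2(i) with $b=\lceil\log J\rceil$ and $L=\lfloor\log J/\log b\rfloor$. It gives $D\ge L/(1+2L/b)$. Here $L/b\to0$ and $L\sim\log J/\log\log J$.

(iii) Combine Theorem 2(ii) with Proposition 1. ∎

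**Proof of Proposition 3.** Let $s^\star$ be the random-pair signal, and let $\alpha_j$ be the distribution of $\gamma$ in group $j$. Given the group and the announced pair $i<l$, the reported number $q$ is uniform. So $s^\star$ is privacy-preserving. Given the pair, Bayes' rule yields
$$M_{s^\star}-m=(e_i-e_l)R_{il},\qquad R_{il}=\sum_j\pi_jR_{il}^j .$$
Here $R^j_{il}$ equals $\alpha_j(l)$ if $q<\alpha_j(i)/(\alpha_j(i)+\alpha_j(l))$, and equals $-\alpha_j(i)$ otherwise. It is zero if both probabilities vanish.

Let $s$ be any privacy-preserving signal, and let $\nu_j$ be the distribution of $\gamma$ given $s$ and $\theta=j$. Put
$$T^j_{il}=\nu_j(i)\alpha_j(l)-\nu_j(l)\alpha_j(i),\qquad T_{il}=\sum_j\pi_jT^j_{il}.$$
Comparing coordinates shows that $M_s-m=\sum_{i<l}(e_i-e_l)T_{il}$.

The variable $T^j_{il}$ has mean zero and lies in $[-\alpha_j(i),\alpha_j(l)]$. So for any event $B$ of probability $h$,
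$$\mathbb E[T^j_{il}\mathbf 1_B]\le\min\{h\,\alpha_j(l),\ (1-h)\alpha_j(i)\}=\mathbb E[R^j_{il}\mathbf 1\{q<h\}].$$
Take $B=\{T_{il}>t\}$ and average over $j$ with weights $\pi_j$. This gives $\mathbb E(T_{il}-t)^+\le\mathbb E(R_{il}-t)^+$ for all $t$. Both variables have mean zero, so $T_{il}\le_{cx}R_{il}$. With $K=\binom k2$, convexity now gives
$$\mathbb Ef\Big(m+\frac{M_s-m}K\Big)\le\frac1K\sum_{i<l}\mathbb Ef\big(m+(e_i-e_l)T_{il}\big)\le\mathbb Ef(M_{s^\star}).\qquad∎$$

**Example A.1 (No Fixed Fraction of the Value).** Let $e=(0,1)$, and let $v_1,\dots,v_n$ be distinct unit vectors in $\mathbb R^2$ with positive second coordinates. Two groups are equally likely. In the first, $\phi=e$ with probability $p$. In the second, $\phi=v_i$ with probability $p$ for each $i$. Otherwise $\phi=0$. Consider the problems
$$f_i(y)=\big(v_i\cdot(2y-e-v_i)+\delta\big)^+.$$

Under the signal of any coupling, $2M_s$ takes values among $0$, $e$, the $v_l$ and the $e+v_l$. For small $\delta>0$, $f_i(M_s)$ equals $\delta$ when $2M_s=e+v_i$ and vanishes otherwise. For small $p$, also $f_i(m)=0$. By Lemma 1, the $n$ gains from any privacy-preserving signal sum to at most $\delta p$. Yet a tailored coupling gives any one decision-maker $\delta p$. So no signal guarantees more than a fraction $1/n$, and $n$ is arbitrary.
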